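# Variational Evolution Inequalities with Analytic Yosida Approximations and Nondifferentiable Solution Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider parabolic variational inequalities governed by the Laplacian and a finite convex potential on $\mathbb R^m$ with real analytic Yosida approximations. For $m\ge2$ and each $2\le p<\infty$, we construct such a potential and an $L^p$ control at which the solution mapping is not directionally differentiable, even in the sense of distributions. For $m\ge3$ the control can be Hölder continuous with any exponent below $1/2$. For $m=1$ the solution mapping is Gâteaux differentiable in $L^2$ at every control with bounded state, and this fails if analyticity is weakened to $C^\infty$ smoothness.

## 1. Introduction

We study the dependence on the control $u$ of the solution of

$$
\begin{gathered}
(x'(t)+Ax(t),x(t)-z)+\phi(x(t))-\phi(z)\le (f(t)+u(t),x(t)-z),\\
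\text{a.e. }0<t\le T,\quad z\in V,\qquad x(0)=0 .
\end{gathered}\tag{1}
$$

Here $\Omega\subset\mathbb R^n$ is a bounded smooth domain, $Q=(0,T)\times\Omega$, $H=L^2(\Omega;\mathbb R^m)$, and $A=-\Delta$, with $V$ equal to $H^1_0(\Omega;\mathbb R^m)$ or $H^1(\Omega;\mathbb R^m)$. We take $\phi(x)=\int_\Omega j(x(\xi))\,d\xi$, where $j:\mathbb R^m\to[0,\infty)$ is convex and $j(0)=0$. Such a function $j$ will be called a *potential*. The solution is written $x=S(f+u)$.

Ju and Jeong [1] derive optimality conditions for an abstract form of (1) by means of the Moreau–Yosida regularization $\phi_\epsilon$. They assume that $\partial\phi_\epsilon$ is Gâteaux differentiable, and their Theorems 12 and 13 rest on the conclusion that the solution mapping is Gâteaux differentiable too. The hypothesis is attractive because it admits non-Lipschitz terms such as $x^{1/3}$, but the passage to $\epsilon=0$ is not justified in [1]. We ask how far the conclusion can be obtained under the following much stronger hypothesis.

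**(An)** The proximal mapping $P=(I+\partial j)^{-1}$ is real analytic on $\mathbb R^m$.

This is equivalent to the analyticity of every Yosida approximation of $\partial j$.

For elliptic inequalities, the sensitivity theory goes back to Mignot [2]; see [3, 4] for the approach by second order difference quotients. Christof [5] proved differentiability for the scalar elliptic equation with the term $\operatorname{sgn}(x)|x|^\alpha$, $0<\alpha<1$. For parabolic obstacle problems, directional differentiability is due to Christof [6] in the unilateral case and to Blomeyer and Christof [7] in the bilateral case.

In classical counterexamples such as Shapiro's [8], the proximal mapping itself is not directionally differentiable. The closest predecessor of our examples is that of Brokate and Christof [9], for rate-independent sweeping processes on polyhedra with an obtuse angle. There the proximal mapping is piecewise affine. We know of no earlier counterexample for (1) in which it is differentiable.

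Section 2 contains the basic estimates and a reduction to ordinary differential equations. In Section 3 we show that directional differentiability can fail

- under (An), for $m\ge2$, at a control in $L^p(Q)$, for any prescribed $2\le p<\infty$ (Theorem 6);
- under (An), for $m\ge3$, at a control in $C^\alpha(\overline Q)$, for any $0<\alpha<1/2$ (Theorem 7);
- for $m=1$ and $P\in C^\infty$, at a bounded control (Theorem 8).

In Section 4 we prove that, for $m=1$, (An) gives Gâteaux differentiability in $L^2(Q)$ at controls with bounded state. Hence, for $L^p$ controls with $2\le p<\infty$ and $p>1+n/2$, (An) guarantees differentiability exactly when $m=1$. We also show that the failures can occur at a unique optimal control. They are due to the evolution: under (An), the stationary problem is differentiable at bounded data for every $m$. The case of two components with bounded controls remains open.

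## 2. Estimates for Solutions

Euclidean norms and inner products are denoted by $|\cdot|$ and $\langle\cdot,\cdot\rangle$. Let $R_0w$ be the solution of $y'+Ay=w$, $y(0)=0$. The norm of $R_0$ in each $L^q(Q)$ is at most $T$.

**Lemma 1.** *For $u\in L^2(Q)$, there is a unique solution $x=S(u)\in L^2(0,T;D(A))\cap W^{1,2}(0,T;H)$, and $x_t-\Delta x+\partial j(x)\ni u$ a.e. Moreover,*
$$|S(u_1)-S(u_2)|\le R_0|u_1-u_2|. \tag{2}$$
*In particular, $S$ is Lipschitz continuous in $L^2(Q)$, and $S(u)$ is bounded if also $u\in L^p(Q)$ with $p>1+n/2$.*

*Proof.* Jensen's inequality gives $\phi((I+\epsilon A)^{-1}z)\le\phi(z)$, so the first assertion follows from [10, Theorems 3.6 and 4.4]. Kato's inequality and the monotonicity of $\partial j$ give (2). The last assertion follows from $S(0)=0$ and the heat kernel bounds. ∎

For a control $u$, a direction $w$, and $\lambda>0$, we put
$$y_\lambda=\lambda^{-1}\big(S(u+\lambda w)-S(u)\big).$$

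The next proof uses a Noetherian argument familiar from Bernstein inequalities for analytic families; compare [11].

**Lemma 2.** *Assume (An). Then $j\in C^1$ and $P$ is a homeomorphism of $\mathbb R^m$. For every $L>0$ there is $c\in(0,1]$ such that*
$$\langle P(\eta+d)-P(\eta),d\rangle\ge c\,\langle DP(\eta)d,d\rangle,\qquad |\eta|,|d|\le L. \tag{3}$$

*Proof.* The set $P^{-1}(x)=x+\partial j(x)$ is nonempty, compact, and convex. If it contained a segment, analyticity would force it to contain a line. Hence it is a point, which proves the first assertions.

Put $q(s)=\langle DP(\eta+sd)d,d\rangle\ge0$ and $q_l=\int_0^1s^lq(s)\,ds$. Regard these as elements of the Noetherian local ring $\mathcal O$ of analytic germs at a point $(\eta_0,d_0)$. Let $\mathfrak m$ be its maximal ideal and $\mathcal I$ the ideal generated by $q_0,q_1,\dots$.

The class of $q(s)$ in the finite dimensional space $\mathcal O/(\mathcal I+\mathfrak m^N)$ is continuous in $s\in[0,1]$, and all its moments vanish. It is therefore zero, for every $N$. By Krull's intersection theorem, $q(0)\in\mathcal I$. Since $0\le q_l\le q_0$, we obtain $q(0)\le Cq_0$ near $(\eta_0,d_0)$. Compactness gives (3). ∎

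**Remark 3.** The bijection $P+\epsilon(I-P)$ has derivative at least $\min(1,\epsilon)I$, and the Yosida approximation of $\partial j$ is $(I-P)\circ(P+\epsilon(I-P))^{-1}$. Thus the Yosida approximations are analytic, or $C^\infty$, exactly when $P$ is. In either case $\partial\phi_\epsilon$ is Gâteaux differentiable on $H$, with derivative bounded by $1/\epsilon$. So hypothesis (F2) of [1] holds, where we read it as a condition on the regularized system for each fixed $\epsilon$. Hypothesis (A) of [1] was checked in Lemma 1. Hypotheses (F) and (F1) hold because $f$ does not depend on $x$.

In all our examples, $\beta=\nabla j$ is a homeomorphism onto an open convex set, and its inverse $\gamma$ is $C^\infty$. We assume this for the rest of the section. The matrix $D\gamma=D^2j^*$ is symmetric and nonnegative, and $I-P=(I+\gamma)^{-1}$. Hence $P$ is $C^\infty$, and it is analytic if $\gamma$ is.

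For the constructions, translate time and space so that the origin lies in $Q$. Choose $R>0$, $0<h_0\le R^2/(2048n)$, and $\chi_0\in C_c^\infty(Q;[0,1])$ with $\chi_0=1$ on $[-h_0,h_0]\times\overline{B_R}$. Put $\chi=\chi_0^3$.

Let $0<h\le h_0$, let $X(t)$ be a curve of class $W^{1,2}$ in $\mathbb R^m$, and let $W\in C_c^\infty((-h,-h/2);\mathbb R^m)$ satisfy $\int|W|\le1$. Define
$$u=\chi X'+(\chi_t-\Delta\chi)X+\beta(\chi X),\qquad w=\chi W, \tag{4}$$
so that $S(u)=\chi X$. On $[-h,h]$ put $U=X'+\beta(X)$, and let $Y_\lambda$ solve
$$Y_\lambda'+Z_\lambda=W,\qquad Y_\lambda(-h)=0,\qquad Z_\lambda=\frac{\beta(X+\lambda Y_\lambda)-\beta(X)}{\lambda}. \tag{5}$$

**Lemma 4.** *(1) We have $|Y_\lambda|\le1$, and $|Y_\lambda|$ is nonincreasing on $[-h/2,h]$. Also,*
$$\langle Z_\lambda,Y_\lambda\rangle\ge0,\qquad \int_{-h}^h\langle Z_\lambda,Y_\lambda\rangle\,dt\le1. \tag{6}$$

*(2) If $\tilde X$ is another curve with $\tilde X(-h)=X(-h)$, and $W$ is the same, then $|Y_\lambda-\tilde Y_\lambda|\le2\lambda^{-1}\|U-\tilde U\|_{L^1}$.*

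*(3) Let $N(t)$ be a measurable unit vector field with $D\gamma(\beta(X))N=0$. Then $\int|g\,\langle Y_\lambda,N\rangle|\,dt\to0$ as $\lambda\downarrow0$, for every $g\in L^1(-h,h)$.*

*Proof.* Parts (1) and (2) follow from the monotonicity of $\beta$, since $X+\lambda Y_\lambda$ solves $\Xi'+\beta(\Xi)=U+\lambda W$.

For (3), write $Y_\lambda=G_\lambda Z_\lambda$ with $G_\lambda=\int_0^1D\gamma(\beta(X)+s\lambda Z_\lambda)\,ds$. These nonnegative symmetric matrices converge uniformly to $D\gamma(\beta(X))$, and
$$\langle Y_\lambda,N\rangle^2\le\langle G_\lambda N,N\rangle\langle Z_\lambda,Y_\lambda\rangle .$$
By (6), $\langle Y_\lambda,N\rangle\to0$ in $L^2$. As it is bounded by $1$, the assertion follows. ∎

**Lemma 5.** *For $u$ and $w$ in (4), we have*
$$|y_\lambda-Y_\lambda|\le\tfrac18\quad\text{on }[-h,h]\times B_{R/32}. \tag{7}$$
*Suppose that there are a continuous unit vector field $e$ and positive sequences $\lambda_i,\mu_i\to0$ such that*
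$$|Y_{\lambda_i}|\le\tfrac18,\qquad \langle Y_{\mu_i},e\rangle\ge\tfrac12\qquad\text{on }[h/2,h]. \tag{8}$$
*Then $y_\lambda$ has no limit in $\mathcal D'(Q)$ as $\lambda\downarrow0$.*

*Proof.* By (2), $|y_\lambda|\le1$ and $y_\lambda(-h)=0$. On $(-h,h)\times B_R$, monotonicity gives $(\partial_t-\Delta)|y_\lambda-Y_\lambda|^2\le0$. The maximum principle yields
$$|y_\lambda-Y_\lambda|^2\le4R^{-2}\big(|\xi|^2+2n(t+h)\big),$$
and (7) follows. Under (8), the mean of $\langle y_\lambda,e\rangle$ over $[h/2,h]\times B_{R/32}$ is at most $1/4$ along $\lambda_i$ and at least $3/8$ along $\mu_i$. Since $y_\lambda$ is bounded, this excludes convergence in $\mathcal D'(Q)$. ∎

We will obtain $X$ as the limit of curves $X^0,X^1,\dots$ that agree outside $(-h/2,h/2)$. Superscripts mark the quantities belonging to $X^i$. After choosing $X^i$, $i\ge1$, we choose $\mu_i\in(0,1/i)$. We then make every later change so small that
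$$\|U^l-U^{l-1}\|_{L^1}\le2^{-l}\mu_i/16,\qquad l>i. \tag{9}$$
By Lemma 4(2), the limit curve satisfies
$$|Y_{\mu_i}-Y^i_{\mu_i}|\le\tfrac18. \tag{10}$$

## 3. Controls without Directional Derivatives

In the first two examples, $D\gamma$ has a moving kernel along the state. As $\lambda\to0$, the quotient $Y_\lambda$ is forced to be orthogonal to this kernel, and the motion of the constraint causes no loss of length. Transport of this kind is familiar from the quantum Zeno effect [12]. For a fixed $\lambda$, however, a rapid motion of the constraint dissipates energy. The first example exploits this difference.

**Theorem 6.** *Let $m\ge2$ and $2\le p<\infty$. There are a potential satisfying (An), a control $u\in L^p(Q)$, and a direction $w\in C_c^\infty(Q)$ such that $y_\lambda$ has no limit in $\mathcal D'(Q)$ as $\lambda\downarrow0$.*

*Proof.* We may take $m=2$, since $j$ can be made independent of further components.

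*Step 1: the potential.* Fix an odd integer $k>3p$. Put $g(\sigma)=\sigma^3/(1-\sigma^2)$ for $|\sigma|<1$, and
$$F(s)=\int_0^sg^{-1},\qquad b(s)=\tfrac{k}{k+1}|s|^{1+1/k},\qquad j(x)=b(x_1)+F\big(x_2+b(x_1)\big).$$
Clearly $j\ge0=j(0)$. The function $s+F(s)$ is increasing and convex, and its composition with $x_2+b(x_1)$ is $j(x)+x_2$. Hence $j$ is convex. Its gradient is
$$\beta(x)=\big((1+\sigma)x_1^{1/k},\sigma\big),\qquad \sigma=g^{-1}\big(x_2+b(x_1)\big).$$
The inverse is the following rational mapping on $\mathbb R\times(-1,1)$:
$$\gamma(a,\sigma)=\Big(\rho^k,\ g(\sigma)-\tfrac{k}{k+1}\rho^{k+1}\Big),\qquad \rho=\frac a{1+\sigma}.$$
Thus (An) holds.

We use curves $X(t)=\gamma(\rho(t),0)$ with $\rho>0$ a.e. Put
$$e=\frac{(1,-\rho)}{\sqrt{1+\rho^2}},\qquad N=\frac{(\rho,1)}{\sqrt{1+\rho^2}}.$$
Then $D\gamma(\rho,0)N=0$ and $e'=-\rho'N/(1+\rho^2)$.

Write $Y_\lambda=(Y_1,Y_2)$, $Z_\lambda=(Z_1,Z_2)$, and $\beta(X+\lambda Y_\lambda)=((1+\sigma)\rho_\lambda,\sigma)$. Then $\rho_\lambda^k=\rho^k+\lambda Y_1$ and $Z_2=\sigma/\lambda$. Since $k$ is odd, $|s^k-\rho^k|\ge\frac12\rho^{k-1}|s-\rho|$ for all real $s$. Consequently,
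$$|\rho_\lambda-\rho|\le2\lambda\rho^{1-k},\qquad |Z_1-\rho Z_2|=(1+\sigma)\frac{|\rho_\lambda-\rho|}{\lambda}\le4\rho^{1-k}. \tag{11}$$
By the mean value theorem for $b$, there is $\bar\rho$ between $\rho$ and $\rho_\lambda$ such that
$$\nu:=g(\sigma)/\lambda=Y_2+\bar\rho\,Y_1. \tag{12}$$
Since $|\sigma|<1$ and $0\le(\rho_\lambda-\bar\rho)Y_1\le(\rho_\lambda-\rho)Y_1$, we also have
$$\langle Z_\lambda,Y_\lambda\rangle=Z_2\nu+\lambda^{-1}\big[(\rho_\lambda-\rho)+\sigma(\rho_\lambda-\bar\rho)\big]Y_1\ge Z_2\nu. \tag{13}$$

*Step 2: the curves.* Fix $h\le h_0$ with $16kh^{1/k}\le1/4$, and start from $\rho(t)=|t|^{1/k}$. Take $W=\vartheta e$, where $0\le\vartheta\in C_c^\infty(-h,-h/2)$ and $\int\vartheta=1$.

For a large integer $1/r$, a *burst of size $r$* is the following change of $\rho$ on $I_r=[-2r^k,-r^k]$. Divide $I_r$ into $r^{-3}$ cells of length $\tau=r^{k+3}$. Put $\rho=r$ on the second fifth of each cell and $\rho=2r$ on the fourth fifth. Interpolate linearly elsewhere in $I_r$, keeping the values at its endpoints.

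On $I_r$ we then have $r\le\rho\le2r$, $|\rho'|\le5r/\tau$, and $|X'|\le Cr^{-3}$. Thus
$$\int_{I_r}|X'|^p\,dt\le Cr^{k-3p}, \tag{14}$$
and the burst changes $U$ by at most $Cr^{k-3}$ in $L^1$.

Let $X^i$ have bursts of sizes $r_1,\dots,r_i$ on disjoint subintervals of $(-h/2,0)$. We choose each $r_l\le2^{-l}$ small enough for (9), with $\mu_i$ as in Step 3. By (14), the limit curve belongs to $W^{1,p}$, so the control (4) belongs to $L^p(Q)$. All these curves satisfy $\rho^k\ge|t|/2$, whence
$$\int_{-h}^h4\rho^{1-k}\,dt\le16kh^{1/k}\le\tfrac14. \tag{15}$$

*Step 3: scales at which the perturbation survives.* The curve $X^i$ has finitely many bursts, so its function $\rho$ is absolutely continuous. Integrating the derivative of $\langle Y^i_\lambda,e\rangle$ and using (5), (11), and (15), we get
$$\langle Y^i_\lambda(t),e(t)\rangle\ge\tfrac34-\int_{-h}^h|\rho'|\,|\langle Y^i_\lambda,N\rangle|\,ds,\qquad 0\le t\le h.$$
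By Lemma 4(3), we can choose $\mu_i$ so that the integral is at most $1/8$ for $\lambda=\mu_i$. The field $e$ on $[0,h]$ does not depend on $i$. Hence (10) gives the second inequality of (8).

*Step 4: scales at which it is dissipated.* Consider the limit curve and its burst of size $r=r_i$, with $i$ large. Take
$$\lambda=\lambda_i=\tau^{3/2}/r .$$
On $I_r$, (11) gives $|\bar\rho-\rho|\le r^2$. By (12), $|\nu|\le2$, so $|\sigma|^3\le2\lambda$ and $|\sigma|\le1/2$. With $K=\sigma/\sqrt\tau$ we have
$$Z_2=\frac r\tau K,\qquad \nu=\frac{rK^3}{1-\sigma^2},\qquad Z_2\nu\ge\frac{r^2}{\tau}K^4 .$$

By (6) and (13), one of the $r^{-3}$ cells, say $\mathcal C$, satisfies $\int_{\mathcal C}Z_2\nu\,dt\le r^3$. The mean of $K^4$ on $\mathcal C$ is therefore at most $r$. Hölder's inequality gives
$$\int_{\mathcal C}|Z_2|\,dt\le r^{5/4},\qquad \frac1\tau\int_{\mathcal C}|\nu|\,dt\le2r^{7/4}.$$
By (5) and (11), the oscillation of $Y_2$ on $\mathcal C$ is at most $r^{5/4}$, and that of $Y_1$ is at most $4r^4+2r^{9/4}$.

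Choose $t'$ in the second fifth of $\mathcal C$ and $t''$ in the fourth fifth, with $|\nu|\le10r^{7/4}$ at both points. Then (12) gives
$$Y_2(t')+rY_1(t')=O(r^{7/4}),\qquad Y_2(t'')+2rY_1(t'')=O(r^{7/4}).$$
Subtracting, we find $rY_1(t')=O(r^{5/4})$. It follows that $|Y_\lambda(t')|\le Cr^{1/4}$, with $C$ independent of $i$. By Lemma 4(1), this bound persists up to time $h$.

Thus (8) holds for all large $i$, and Lemma 5 completes the proof. ∎

With three components the kernel can turn through a fixed angle arbitrarily close to a single state. Rapid motion is then unnecessary.

**Theorem 7.** *Identify $\mathbb R^3$ with the symmetric $2\times2$ matrices, with inner product $\operatorname{tr}(XY)$. The potential*
$$j(X)=\tfrac34\operatorname{tr}|X|^{4/3},\qquad \beta(X)=X^{1/3},$$
*satisfies (An). For every $0<\alpha<1/2$ there are $u\in C^\alpha(\overline Q)$ and $w\in C_c^\infty(Q)$ such that $y_\lambda$ has no limit in $\mathcal D'(Q)$. The same holds for $m>3$, with $j$ independent of the other components.*

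*Proof.* The mapping $\gamma(\Sigma)=\Sigma^3$ is the gradient of $\frac14\operatorname{tr}\Sigma^4$. In an eigenbasis of $\Sigma$, the Hessian of this polynomial is the form $M\mapsto\sum_{a,b}(s_a^2+s_as_b+s_b^2)M_{ab}^2\ge0$. So the polynomial is convex, its conjugate is $j$, and (An) holds.

We use curves
$$X(t)=s^3vv^{\mathsf T},\qquad s=|t|^{(1+\alpha)/3},\qquad v=(\cos\theta(t),\sin\theta(t))^{\mathsf T}.$$
Put $N=I-vv^{\mathsf T}$ and $\Pi M=M-\langle M,N\rangle N$. Then $|N|=1$ and $D\gamma(\beta(X))N=0$.

If $\Sigma=(X+\lambda Y_\lambda)^{1/3}$, then $\lambda Z_\lambda v=(\Sigma-sI)v$, and hence
$$(\Sigma^2+s\Sigma+s^2I)Z_\lambda v=Y_\lambda v .$$
The matrix in parentheses is at least $\frac34s^2I$. Therefore
$$|\Pi Z_\lambda|\le\sqrt2\,|Z_\lambda v|\le2s^{-2}. \tag{16}$$
Since $\alpha<1/2$, we can fix $h\le h_0$ with $\int_{-h}^h2s^{-2}dt\le1/20$. Take $W=\vartheta E$, where $E=\operatorname{diag}(1,0)$ and $\vartheta$ is as before.

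Start from $\theta=0$ and $t_0=h/2$. At step $i$, choose $0<t_i<t_{i-1}/2$ and change $\theta$ only on $(0,2t_i)$. On $(0,t_i]$ put $\theta=\pi/2$ if $i$ is odd and $\theta=0$ if $i$ is even. On $[t_i,2t_i]$ join this value to the previous one by a rescaled fixed smooth transition. This changes $U$ by $O(t_i)$ in $L^1$, so (9) can be arranged.

The limit satisfies $|\theta'|\le C/|t|$ and $|\theta''|\le C/t^2$. Thus $X'$ and $\beta(X)$ are $O(|t|^\alpha)$, with derivatives $O(|t|^{\alpha-1})$, and both are $\alpha$-Hölder continuous. Since $\beta(\chi X)=\chi_0\beta(X)$, the control (4) belongs to $C^\alpha(\overline Q)$.

Let $i$ be odd. The curve $X^i$ is diagonal up to time $t_i$, so by uniqueness $Y^i_\lambda=yE$ there, with $0\le y\le1$. On $(0,t_i)$ we have $y'=-\lambda^{-2/3}y^{1/3}$, so $y$ vanishes by the time $\frac32\lambda^{2/3}$ if this is less than $t_i$. For small $\mu_i$, therefore, $Y^i_{\mu_i}=0$ on $[t_i,h]$. By (10), $|Y_{\mu_i}|\le1/8$ on $[h/2,h]$.

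Let $i$ be even. The field $N$ of $X^i$ is smooth on $[-h,h]$. By (16), $\langle Y^i_\lambda(0),E\rangle\ge19/20$. On $(0,h)$,
$$\frac d{dt}|\Pi Y^i_\lambda|^2=-2\langle\Pi Z^i_\lambda,Y^i_\lambda\rangle-2\langle Y^i_\lambda,N\rangle\langle Y^i_\lambda,N'\rangle .$$
By (16) and Lemma 4(3),
$$\liminf_{\lambda\downarrow0}|\Pi Y^i_\lambda(h)|^2\ge(19/20)^2-1/10>(4/5)^2 .$$
Choose $\mu_i$ with $|\Pi Y^i_{\mu_i}(h)|\ge4/5$, and let $e_i$ be the unit vector in this direction. On $[h/2,h]$ the projection $\Pi$ is constant, so (16) and (10) give
$$\langle Y_{\mu_i},e_i\rangle\ge\tfrac45-\tfrac1{20}-\tfrac18=\tfrac58 .$$

Along a subsequence of even indices, $e_i\to e$. The odd indices and a tail of this subsequence give the two sequences in (8). ∎

**Theorem 8.** *Let $m=1$, and let $\beta=j'$ be the inverse of $\gamma(s)=se^{-1/s^2}$, $\gamma(0)=0$. Then $P\in C^\infty$, and there are $u\in L^\infty(Q)$ and $w\in C_c^\infty(Q)$ such that $y_\lambda$ has no limit in $\mathcal D'(Q)$.*

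*Proof.* Smoothness of $P$ follows from that of $\gamma$. Fix $h\le h_0$ with $2\beta(h)<1/4$. Take $W=\vartheta$, so that $0\le Y_\lambda\le1$, and start from $X(t)=-|t|$.

For $0<s\le1/8$, put $d=\gamma(s)$ and $\tau=d/s^2$. Modify $X$ on $[-4\tau,-\tau]$ by setting $X=-d$ on the middle third and interpolating linearly on the other two. The new nonzero slopes have absolute values in $[1/2,4]$. The modification changes $U$ by $O(\tau)$ in $L^1$. It increases $\int\beta'(X)\,dt$ by at most
$$4\beta(4\tau)+\tau\beta'(d)=4\beta(4\tau)+\frac{s}{s^2+2},$$
which tends to zero with $s$. We can therefore make disjoint modifications in $(-h/2,0)$, with parameters $s_i\to0$, keeping (9) and $\int_{-h}^h\beta'(X^i)\,dt<1/4$. The limit curve is Lipschitz continuous, so $u$ is bounded.

Since $X^i$ has finitely many affine pieces,
$$\int_{-h}^hZ^i_\lambda\,dt\le\int_{-h}^h\frac{\beta(X^i+\lambda)-\beta(X^i)}\lambda\,dt\longrightarrow\int_{-h}^h\beta'(X^i)\,dt .$$
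Hence $Y^i_{\mu_i}\ge3/4$ on $[0,h]$ for small $\mu_i$, and (10) gives $Y_{\mu_i}\ge5/8$ there.

Now consider the $i$th constant piece of the limit curve, and take $\lambda=\lambda_i=8d$. As long as $Y_\lambda\ge1/8$, we have $X+\lambda Y_\lambda\ge0$, and so $Z_\lambda\ge s/(8d)$. Since $\tau s/(8d)=1/(8s)\ge1$, the value of $Y_\lambda$ at the end of this piece is at most $1/8$. Thus (8) holds. ∎

## 4. Differentiability and Conditions for Optimality

For scalar functions and bounded measurable $a\ge0$, let $R_aw$ solve $y'+Ay+ay=w$, $y(0)=0$. We have
$$|R_aw|\le R_0|w|,\qquad R_a-R_b=R_b(b-a)R_a. \tag{17}$$
If $w\ge0$, then $R_aw$ is nonnegative and decreases with $a$, and $\int_QaR_aw\le\int_Qw$. For measurable $a:Q\to[0,\infty]$, the strong limit
$$R_a=\lim_{N\to\infty}R_{a\wedge N}$$
therefore exists and is a bounded linear operator on $L^2(Q)$. This construction, and the dominated convergence argument below, follow the method of absorption semigroups [13].

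**Theorem 9.** *Let $m=1$ and assume (An). If $u\in L^2(Q)$ and $x=S(u)$ is bounded, then $S:L^2(Q)\to L^2(Q)$ is Gâteaux differentiable at $u$, and*
$$DS(u)=R_a,\qquad a=\frac1{P'(P^{-1}x)}-1\in[0,\infty]. \tag{18}$$

*Proof.* Since $S$ is Lipschitz continuous, it suffices to treat bounded directions $w$. Then $y_\lambda$ is uniformly bounded by (2), so convergence in $L^1(Q)$ is enough.

Put $\beta=j'$, $\eta=P^{-1}x$, $\eta_\lambda=P^{-1}(x+\lambda y_\lambda)$, and
$$G_\lambda=\int_0^1P'\big(\eta+s(\eta_\lambda-\eta)\big)\,ds,\qquad a_\lambda=\frac1{G_\lambda}-1 .$$
By Lemma 2, for $\lambda\le1$,
$$0\le a_\lambda\le C(1+a),\qquad a_\lambda\to a\quad\text{a.e.} \tag{19}$$
The bounded function $z_\lambda=(\beta(x+\lambda y_\lambda)-\beta(x))/\lambda$ equals $a_\lambda y_\lambda$ where $G_\lambda>0$. Where $G_\lambda=0$, both $y_\lambda$ and $z_\lambda$ vanish. Letting $N\to\infty$ in
$$y_\lambda=R_{a_\lambda\wedge N}\big(w-z_\lambda+(a_\lambda\wedge N)y_\lambda\big),$$
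we obtain $y_\lambda=R_{a_\lambda}w$.

It remains to show that (19) implies $R_{a_\lambda}g\to R_ag$ in $L^1(Q)$ for bounded $g\ge0$; we then take $g=w^\pm$. Put $v_N=R_{a\wedge N}g$ and $v=R_ag$. For each $N$, (17) gives
$$R_{a_\lambda}g\le R_{a_\lambda\wedge N}g\to v_N\quad\text{in }L^1(Q).$$
Hence $(R_{a_\lambda}g-v)^+\to0$ in $L^1(Q)$.

For the other sign, note that $\int(a\wedge N)v\le\int g$ for all $N$. So $v=0$ a.e. on $\{a=\infty\}$, and $av$ is integrable on $\{a<\infty\}$. For $K\le N$, (17) gives
$$\|(v_N-R_{a_\lambda\wedge K}g)^+\|_{L^1}\le T\int_Q\big((a_\lambda\wedge K)-a\big)^+v_N .$$
Let $N\to\infty$ and then $K\to\infty$. We get
$$\|(v-R_{a_\lambda}g)^+\|_{L^1}\le T\int_{\{a<\infty\}}(a_\lambda-a)^+v,$$
which tends to zero by (19) and dominated convergence. ∎

Lemma 1 and Theorems 6 and 9 give the following.

**Corollary 10.** *Let $2\le p<\infty$ and $p>1+n/2$. The mapping $S:L^p(Q)\to L^2(Q)$ is everywhere Gâteaux differentiable for every potential satisfying (An) if and only if $m=1$.*

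We return to the control problem. Given $f,z_d\in L^2(Q)$ and a closed convex set $\mathcal U_{\rm ad}\subset L^2(Q)$, we minimize over $\mathcal U_{\rm ad}$ the cost
$$J(v)=\|S(f+v)-z_d\|^2_{L^2(Q)}+\|v\|^2_{L^2(Q)} .$$

**Theorem 11.** *(1) Let $m=1$, assume (An), and let $\bar u$ be an optimal control with bounded state $x$. Then*
$$(\bar p+\bar u,v-\bar u)_{L^2(Q)}\ge0,\qquad v\in\mathcal U_{\rm ad}.$$
*Here $\bar p$ is the limit in $L^2(Q)$ of the solutions of*
$$-p_N'+Ap_N+(a\wedge N)p_N=x-z_d,\qquad p_N(T)=0,$$
*with $a$ as in (18).*

*(2) For each potential in Theorems 6–8, there are $f$, $z_d$, and a nontrivial segment $\mathcal U_{\rm ad}$ such that the optimal control is unique and $J$ has no one-sided derivative at it along the segment.*

*Proof.* (1) By Theorem 9, the inequality holds with $\bar p=R_a^*(x-z_d)$. Time reversal shows that $R^*_{a\wedge N}$ converges strongly, and its limit must be $R_a^*$.

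(2) Take $u$ and $w$ from the theorem in question. Choose a test function $\varphi$ such that $(y_\lambda,\varphi)$ has no limit, scaled so that $\|\varphi\|_{L^1}<\|w\|_{L^2}^2$. Put
$$f=u-w,\qquad z_d=S(u)-\varphi,\qquad \mathcal U_{\rm ad}=\{(1+\lambda)w:0\le\lambda\le1\}.$$
Then, with norms in $L^2(Q)$,
$$\frac{J((1+\lambda)w)-J(w)}\lambda=2(y_\lambda,\varphi)+2\|w\|^2+\lambda\big(\|y_\lambda\|^2+\|w\|^2\big).$$
Since $|y_\lambda|\le1$, this quotient is positive. It has no limit as $\lambda\downarrow0$. ∎

In view of Remark 3, the derivative in [1, Theorem 12] need not exist under the hypotheses stated there.

Finally, we show that the stationary problem has no such obstruction. The proof uses second order difference quotients, as in [3–5].

**Proposition 12.** *Let $m\ge1$ and assume (An). The solution mapping $H\ni u\mapsto x\in H$ of $x+Ax+\nabla j(x)=u$ is Gâteaux differentiable at every bounded $u$.*

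*Proof.* Put $\kappa=j+\frac12|\cdot|^2$ and $\psi=\kappa^*$, so that $\nabla\psi=P$. By the maximum principle $x$ is bounded, and so is $\eta=P^{-1}x$. At each point of $\Omega$, put $G=DP(\eta)$ and
$$\Psi(\eta,d)=\psi(\eta+d)-\psi(\eta)-\langle P(\eta),d\rangle,$$
$$\Phi_\lambda(v)=\frac{\kappa(x+\lambda v)-\kappa(x)-\lambda\langle\eta,v\rangle}{\lambda^2}=\sup_\omega\Big(\langle v,\omega\rangle-\frac{\Psi(\eta,\lambda\omega)}{\lambda^2}\Big),$$
$$\Phi_0(v)=\sup_\omega\big(\langle v,\omega\rangle-\tfrac12\langle G\omega,\omega\rangle\big).$$
Taking $\omega$ fixed shows that
$$\liminf_{\lambda\downarrow0}\Phi_\lambda(v_\lambda)\ge\Phi_0(v)\quad\text{whenever }v_\lambda\to v. \tag{20}$$
The supremum defining $\Phi_\lambda(v)$ is attained at $\omega=(P^{-1}(x+\lambda v)-\eta)/\lambda$. If $|\lambda v|\le1$, then (3) gives $\langle v,\omega\rangle\ge c\langle G\omega,\omega\rangle$, with $c$ uniform on $\Omega$. Therefore
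$$\Phi_\lambda(v)\le\langle v,\omega\rangle\le2\langle v,\omega\rangle-c\langle G\omega,\omega\rangle\le\tfrac2c\,\Phi_0(v). \tag{21}$$

We next show that $\Phi_\lambda(v)\to\Phi_0(v)$ for fixed $\eta$ and $v$. Write a small vector $d$ as $d_0+d_1$, with $d_0\in\ker G$ and $d_1\perp\ker G$. The function $\Psi(\cdot,d_0)$ is nonnegative and has $C^2$ norm $O(|d_0|^2)$ near $\eta$. The elementary gradient bound for nonnegative $C^2$ functions gives
$$|P(\eta+d_0)-P(\eta)|=|\nabla_\eta\Psi(\eta,d_0)|\le C|d_0|\,\Psi(\eta,d_0)^{1/2}.$$
By Young's inequality and Taylor's formula,
$$\Psi(\eta,d)=\Psi(\eta,d_0)+\langle P(\eta+d_0)-P(\eta),d_1\rangle+\Psi(\eta+d_0,d_1)\ge\big(\tfrac12-C_\eta|d|\big)\langle Gd,d\rangle .$$
At the maximizer, $d=\lambda\omega\to0$. Hence $\limsup\Phi_\lambda(v)\le\Phi_0(v)$, and (20) gives convergence.

The difference quotient of the solution in a direction $w\in H$ minimizes over $V$ the functional
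$$\mathcal E_\lambda(v)=\int_\Omega\Big(\tfrac12|\nabla v|^2+\Phi_\lambda(v)-\langle w,v\rangle\Big)d\xi .$$
These minimizers are bounded in $V$, since $\Phi_\lambda(v)\ge\frac12|v|^2$. By (21) and dominated convergence, $\mathcal E_\lambda(v)\to\mathcal E_0(v)$ for bounded $v$ with $\mathcal E_0(v)<\infty$. By Rellich's theorem, (20), and Fatou's lemma, every weak cluster point $y$ satisfies $\mathcal E_0(y)\le\mathcal E_0(v)$ for such $v$. The truncations $v\min(1,M/|v|)$ remove the restriction to bounded $v$.

Thus $y$ is the unique minimizer of the coercive quadratic functional $\mathcal E_0$. It depends linearly and continuously on $w$, and the quotients converge to it in $H$. ∎

**Remark 13.** The convergence in Theorem 9 cannot be strengthened to convergence in $C([0,T];H)$, which is part of the definition of the derivative in [1]. Take $\beta(x)=x^{1/3}$, $X(t)=\min(t,0)$, and $W=\vartheta$ in (4). Then $|Z_\lambda|\le2|t|^{-2/3}$ for $t<0$, so $Y_\lambda(0)\ge1/2$ if $h$ is small. On the other hand, $Y_\lambda(\frac32\lambda^{2/3})=0$. By (7), the quotients $y_\lambda$ are not equicontinuous in $H$ as $\lambda\downarrow0$.

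For bounded controls, (An) guarantees differentiability when $m=1$ and does not when $m\ge3$. We have not decided the case $m=2$: the controls in Theorem 6 are unbounded, and the potential there depends on $p$.
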